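# THE WORST-CASE COST OF INTERPOLATING FUNCTION VALUES IN THE BFGS METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ritter's scaled variable metric methods relax the quasi-Newton equation so that the quadratic model fits the previous function value better. We determine how this affects the BFGS method with exact line searches on strongly convex functions with Lipschitz gradient and large condition number $\kappa$. With exact interpolation, the worst-case convergence factor is $1-\Theta(\kappa^{-2})$, in every dimension $n\ge3$ and for every initial matrix. The factor of the uncorrected method is known to be at most $1-\kappa^{-3/2}$. Any positive weight on interpolation permits the same slow rate over arbitrarily long finite runs on smooth functions. A correction in the opposite direction gives a factor of at most $1-\kappa^{-1}$, and superlinear convergence if the Hessian is Lipschitz.

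AMS Subject Classification: 90C30, 90C53, 90C60.

Key Words: BFGS method, modified secant equation, exact line search, worst-case complexity.

## SIGNIFICANCE AND EXPLANATION

The BFGS update ignores the function values computed by the line search. Many modifications use them to estimate curvature more accurately. We show that a standard modification of this kind makes the worst case worse: with exact line searches, it can need on the order of $\kappa^2$ iterations per digit in only three variables. The same values can be used differently to guarantee a digit per $O(\kappa)$ iterations, as for steepest descent.

## 1. Introduction

Ritter [10] proposed variable metric methods whose model compromises between the quasi-Newton equation and interpolation of the previous function value. A weight $t$ controls the compromise. For $t=1$ one obtains the classical updates, and for $t=0$ the function value is interpolated exactly. He proved global and superlinear convergence with exact line searches, under safeguards on $t$, and suggested that $t<1$ might be the better choice. His theorems do not distinguish between the weights.

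We ask what interpolation does to the worst-case rate of the BFGS member of this class. Let $F$ be strongly convex with Lipschitz gradient, condition number $\kappa$ and minimizer $z$. Call $\limsup_j(F(x_j)-F(z))^{1/j}$ the convergence factor. With exact line searches, its supremum over functions and starting points satisfies the following bounds, for every initial matrix.

| Update | Worst-case convergence factor |
|---|---|
| Classical BFGS ($t=1$) | at most $1-\kappa^{-3/2}$, by [4] |
| Exact interpolation ($t=0$), $n\ge3$, $\kappa$ large | between $1-K\kappa^{-2}$ and $1-\kappa^{-2}$ |
| Rule D of Section 2 | at most $1-\kappa^{-1}$ |

Here $K$ is an absolute constant. The main result is the lower bound in the second line, proved in Section 4. Over any prescribed finite number of steps it extends to every $t<1$ and to functions satisfying Ritter's smoothness assumptions.

Function values were used in updates by Biggs [1], and later by Yuan [13] and by Zhang, Deng and Chen [14]. The case $t=0$ reappeared as the modified secant equation of Wei, Li and Qi [12]. We know of no earlier determination of the worst-case dependence on $\kappa$ for these methods.

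The closest quantitative work is by Jin, Jiang and Mokhtari. For classical BFGS with exact line searches they bound the factor by $1-2/(\kappa+\kappa^{3/2})$ [4]. They obtain $1-\Omega(\kappa^{-1})$ after a transient that depends on a Lipschitz constant of the Hessian [4], or with Armijo–Wolfe steps [5]. Our upper bounds adapt their use of the potential of Byrd and Nocedal [2]. Rule D is a scaling of the general type considered in [1, 13], and we claim only its rate bound. The idea of prescribing a self-similar run and interpolating afterwards is taken from the nonconvex counterexamples of Dai [3] and Mascarenhas [6].

## 2. Basic properties of the corrected updates

A prime denotes transposition, and $\|\cdot\|$ is the Euclidean norm. Except in the construction of Section 4, where $F$ is obtained last, we start from the following assumption.

**Assumption 1**

$F:\mathbb R^n\to\mathbb R$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient, where $0<\mu<L$. We put $\kappa=L/\mu$.

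With $D(x,y)=F(x)-F(y)-\nabla F(y)'(x-y)$, the following consequences are standard [8, Section 2.1]:

$$
\begin{gathered}
\mu\|x-y\|^2\le2D(x,y)\le L\|x-y\|^2,\qquad
\|\nabla F(x)-\nabla F(y)\|^2\le2LD(x,y),\\
\|\nabla F(x)\|^2\ge2\mu(F(x)-F(z)).
\end{gathered}\tag{2.1}
$$

Write $F_j=F(x_j)$, $g_j=\nabla F(x_j)$ and $E_j=F_j-F(z)$. The algorithm starts from $x_0$ and a symmetric positive definite matrix $B_0$, and stops if $g_j=0$.

**Algorithm**

Step 1: Let $x_{j+1}$ minimize $F$ on the ray $x_j-\sigma B_j^{-1}g_j$, $\sigma\ge0$. Put

$$
s_j=x_{j+1}-x_j,\quad y_j=g_{j+1}-g_j,\quad \Delta_j=F_j-F_{j+1},\quad \rho_j=\frac{2\Delta_j}{y_j's_j}.
$$

Step 2: Compute $\tilde y_j$ by one of the following rules, fixed in advance.

$$
\begin{aligned}
&\text{Rule I}(t),\ 0\le t\le1:&&\tilde y_j=y_j+\omega_j\frac{2\Delta_j-y_j's_j}{\|s_j\|^2}s_j,\qquad
\omega_j=\frac{(1-t)\|s_j\|^2}{2t+(1-t)\|s_j\|^2}.\\
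&\text{Rule D}:&&\tilde y_j=y_j/\rho_j.
\end{aligned}
$$

Step 3: Set

$$
B_{j+1}=B_j-\frac{B_js_js_j'B_j}{s_j'B_js_j}+\frac{\tilde y_j\tilde y_j'}{\tilde y_j's_j}.\tag{2.2}
$$

The line search gives $g_{j+1}'s_j=0$. Therefore

$$
y_j's_j=-g_j's_j,\qquad 2D(x_j,x_{j+1})=\rho_jy_j's_j,\qquad 2D(x_{j+1},x_j)=(2-\rho_j)y_j's_j.\tag{2.3}
$$

Rule I($t$) is given by formulas (2.27) and (2.31) of [10], with $\beta_1=1$ and $\beta_2=0$. Under Rule D the last term of (2.2) is $y_jy_j'/(2\Delta_j)$. The new matrix is then scaled so that, used at $x_j$, it would have predicted the observed decrease along the search line:

$$
\frac{(g_j's_j)^2}{2s_j'B_{j+1}s_j}=\Delta_j.
$$

Define $\tau_j=\tilde y_j's_j/y_j's_j$. Under Rule I($t$) this number lies between $1$ and $\rho_j$, and equals $\rho_j$ if $t=0$. Under Rule D it equals $1/\rho_j$. The two corrections thus change the curvature in opposite directions. On a quadratic function $\rho_j=1$, and both vanish.

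**Lemma 1**

For either rule,

i) $\rho_j\ge\kappa^{-1/2}$. Hence $\tau_j>0$ and $B_{j+1}$ is positive definite.

ii) $\|\tilde y_j\|^2\le L\,\tilde y_j's_j$.

**Proof:**

We omit the index.

i) Multiply $2\Delta\ge\mu\|s\|^2$ by $2\Delta\ge\|y\|^2/L$ and apply the Cauchy–Schwarz inequality.

ii) By (2.1) and (2.3),

$$
\|y\|^2\le L\min\{\rho,2-\rho\}\,y's.
$$

This proves the claim for Rules D and I(1). For Rule I(0), put $k=y's/\|s\|^2$. Then $k\le L$, $\rho k\le L$, and

$$
\|\tilde y\|^2=\|y\|^2+(\rho^2-1)k\,y's.
$$

If $\rho\le1$, this is at most $L\rho\,y's$. If $\rho>1$, it is at most $L[2-\rho+2(\rho-1)]y's=L\rho\,y's$. The remaining values of $t$ follow because the set $\{v:\|v\|^2\le Lv's\}$ is convex. ∎

## 3. Convergence

We assume that the algorithm does not stop. For positive definite $W$ and $B$, let

$$
\Psi_W(B)=\operatorname{tr}(W^{-1}B)-\log\det(W^{-1}B)-n\ge0.
$$

**Lemma 2**

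$$
\log\frac{\tau_j\rho_j\,g_j'W^{-1}g_j}{2\Delta_j}
\le\Psi_W(B_j)-\Psi_W(B_{j+1})+\frac{\tilde y_j'W^{-1}\tilde y_j}{\tilde y_j's_j}-1.
$$

**Proof:**

Put $u=g_j'W^{-1}g_j/g_j'B_j^{-1}g_j$. Since $B_js_j$ is parallel to $g_j$, the trace in $\Psi_W$ increases by $\tilde y_j'W^{-1}\tilde y_j/\tilde y_j's_j-u$. Moreover $s_j'B_js_j=(y_j's_j)^2/g_j'B_j^{-1}g_j$, so

$$
\frac{\det B_{j+1}}{\det B_j}=\frac{\tilde y_j's_j}{s_j'B_js_j}
=\frac{\tau_j\rho_j\,g_j'W^{-1}g_j}{2\Delta_ju}.
$$

The claim follows from $\log u-u\le-1$. ∎

**Theorem 1**

Let Assumption 1 hold. Put $m=2$ for Rule I($t$) with $t<1$, $m=3/2$ for Rule I(1), and $m=1$ for Rule D. With $\Psi_0=\Psi_{LI}(B_0)$,

$$
E_N\le\left(1-e^{-\Psi_0/N}\kappa^{-m}\right)^NE_0,\qquad N\ge1.
$$

In particular, Rule D with $B_0=LI$ gives $E_N\le(1-1/\kappa)^NE_0$.

**Proof:**

By Lemma 1, $\tau_j\rho_j\ge\kappa^{1-m}$. Apply Lemma 2 with $W=LI$, using Lemma 1 ii) and $\|g_j\|^2\ge2\mu E_j$. This gives

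$$
\log\frac{\kappa^{-m}E_j}{\Delta_j}\le\Psi_{LI}(B_j)-\Psi_{LI}(B_{j+1}).
$$

Hence the numbers $\Delta_j/E_j$, $0\le j<N$, have geometric mean at least $e^{-\Psi_0/N}\kappa^{-m}$. Since $E_N/E_0=\prod_{j<N}(1-\Delta_j/E_j)$, two applications of the arithmetic-geometric mean inequality complete the proof. ∎

To check that Rule D retains superlinear convergence, we add the usual hypothesis.

**Assumption 2**

$F$ has a Lipschitz continuous Hessian.

**Theorem 2**

Under Assumptions 1 and 2, Rule D gives

$$
\sum_j\frac{\|x_{j+1}-z\|^2}{\|x_j-z\|^2}<\infty.
$$

**Proof:**

Let $G=\nabla^2F(z)$. The ball about $z$ of radius $(2E_j/\mu)^{1/2}$ contains $x_j$ and $x_{j+1}$. On this ball,

$$
(1+\delta_j)^{-1}G\preceq\nabla^2F\preceq(1+\delta_j)G,\qquad \delta_j=O(E_j^{1/2}).
$$

By Theorem 1, $\sum\delta_j<\infty$. Taylor's theorem gives

$$
y_j'G^{-1}y_j\le(1+\delta_j)y_j's_j\le2(1+\delta_j)^3\Delta_j,\qquad
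g_j'G^{-1}g_j\ge\frac{2E_j}{1+\delta_j}.
$$

Lemma 2 with $W=G$ now yields

$$
\frac{E_{j+1}}{E_j}\le\log\frac{E_j}{\Delta_j}\le\Psi_G(B_j)-\Psi_G(B_{j+1})+O(\delta_j).
$$

Sum over $j$ and use (2.1). ∎

## 4. Slow convergence

We construct iterates in $\mathbb R^3$ that circle a skew hexagon while it drifts towards the minimizer. The steps nearly follow a level surface, and $\rho_j$ is of order $\kappa^{-1/2}$. Rule I(0) therefore removes almost all of the component of $y_j$ along $s_j$. What remains is nearly parallel to the gradient. The update keeps the matrix large in that direction, and the next step again nearly follows the level surface.

A *run* is an infinite sequence $(x_j,g_j,F_j,B_j)$ with $B_j$ positive definite and $F_j$ strictly decreasing, such that

- $s_j$ is a positive multiple of $-B_j^{-1}g_j\ne0$;
- $g_{j+1}'s_j=0$;
- $B_{j+1}$ is given by (2.2) with Rule I(0).

A run is *admissible* if it is bounded and, for all $i,j$,

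$$
D_{ij}:=F_i-F_j-g_j'(x_i-x_j)\ge\mu\|x_i-x_j\|^2+\frac1L\|g_i-g_j\|^2.\tag{4.1}
$$

**Lemma 3**

If $\kappa\ge2$, every admissible run is generated by the algorithm on a function satisfying Assumption 1.

**Proof:**

By Taylor, Hendrickx and Glineur [11, Theorem 4], finitely many triples $(x_j,g_j,F_j)$ are interpolated by such a function if and only if, for all $i,j$,

$$
2(1-\kappa^{-1})D_{ij}\ge\mu\|x_i-x_j\|^2+\frac1L\|g_i-g_j\|^2-\frac2\kappa(g_i-g_j)'(x_i-x_j).
$$

This follows from (4.1), since $(g_i-g_j)'(x_i-x_j)=D_{ij}+D_{ji}\ge0$. By the Arzelà–Ascoli theorem, the interpolants of longer and longer initial segments have a subsequence converging in $C^1$ on compact sets. The limit interpolates the whole run. By strict convexity, $x_{j+1}$ is the minimizer on its search line. ∎

We first describe the matrices, using a rank-one decomposition like that in [10, Section 2]. Let $s_j,u_j\in\mathbb R^3$, where $u_j$ has third component $1$. Let $v_j$ be the multiple of $s_j\times s_{j+1}$ with third component $1$. For positive numbers $a_j,b_j$, define

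$$
r_j=\frac{u_{j+2}'s_j}{(u_{j+2}-v_{j+1})'s_j},\qquad
Y_j=a_{j+2}(u_{j+2}'s_j)u_{j+2}+\frac{v_{j+1}'s_j}{b_{j+1}}v_{j+1}.\tag{4.2}
$$

**Lemma 4**

Suppose that these quantities are defined, that $u_j's_j<0=u_{j+1}'s_j$, and that

$$
b_j=\frac{(1-r_j)^2}{a_{j+2}}+r_j^2b_{j+1}\tag{4.3}
$$

for all $j$. Then

$$
C_j=a_ju_ju_j'+a_{j+1}u_{j+1}u_{j+1}'+v_jv_j'/b_j
$$

is positive definite, and $s_j$ is a positive multiple of $-C_j^{-1}u_j$. Furthermore $Y_j's_j>0$, and $C_{j+1}$ is the update (2.2) of $C_j$ with $\tilde y_j=Y_j$.

**Proof:**

Testing a linear relation against $s_j$ and then $s_{j+1}$ shows that $u_j,u_{j+1},v_j$ are independent. Also $C_js_j=a_j(u_j's_j)u_j$. This proves the first two claims and gives

$$
C_{j+1}-C_j+\frac{C_js_js_j'C_j}{s_j'C_js_j}=UU'-\frac{v_jv_j'}{b_j},\qquad
U=\left[\sqrt{a_{j+2}}\,u_{j+2},\ \frac{v_{j+1}}{\sqrt{b_{j+1}}}\right].\tag{4.4}
$$

The vectors $v_j,u_{j+2},v_{j+1}$ are orthogonal to $s_{j+1}$ and have third component $1$, so they lie on one affine line. Since $v_j's_j=0$,

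$$
v_j=(1-r_j)u_{j+2}+r_jv_{j+1}.
$$

By (4.3), $v_j/\sqrt{b_j}=Ud$ for a unit vector $d\in\mathbb R^2$. The matrix in (4.4) is therefore $U(I-dd')U'$, which is symmetric of rank at most one. It maps $s_j$ to $Y_j=C_{j+1}s_j$, and $s_j'C_{j+1}s_j>0$. Hence it equals $Y_jY_j'/Y_j's_j$. ∎

Next we specify the hexagon. Let $e_j=(\cos(j\pi/3),\sin(j\pi/3))'$, so that $e_{j+3}=-e_j$ and $e_{j+1}=e_j+e_{j+2}$. For a small $\eta>0$, put $\ell=13+14\eta+13\eta^3$ and define three sequences of period six.

| $j$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $w_j$ | 8 | 3 | 2 | 7 | 4 | 1 |
| $l_j$ | $\eta+\eta^3$ | 1 | $\ell+\eta$ | $\eta^3$ | $1+\eta$ | $\ell$ |
| $\chi_j$ | $-\eta^2$ | $-1-\eta^2$ | $-1$ | $\eta^2$ | $1+\eta^2$ | 1 |

There is a vector $h\in\mathbb R^2$ with $\chi_j=h'e_j$. Starting from $p_0=q_0=0$ and $\zeta_0=0$, put

$$
p_{j+1}=p_j+l_je_j,\qquad q_{j+1}=q_j+w_je_j,\qquad \zeta_{j+1}=\zeta_j-l_je_j'q_{j+1}.\tag{4.5}
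$$

These sequences also have period six. Indeed,

$$
w_0-w_3=w_4-w_1=w_2-w_5=1,\qquad l_0-l_3=l_4-l_1=l_2-l_5=\eta,
$$

which gives $p_6=q_6=0$. The numbers $e_j'q_{j+1}$ are $8,7,-\frac12,-\frac32,-\frac12,0$, and the choice of $\ell$ gives $\zeta_6=0$.

In the next two lemmas, $u_j=(q_j,1)$ and $s_j=(p_{j+1}-p_j,\zeta_{j+1}-\zeta_j)$. Thus

$$
u_j's_j=-w_jl_j,\qquad u_{j+1}'s_j=0,\qquad u_{j+2}'s_j=\tfrac12w_{j+1}l_j.\tag{4.6}
$$

**Lemma 5**

For small $\eta$,

i) $u_j'(s_i+\dots+s_{j-1})>0$ whenever $i+2\le j\le i+5$;

ii) $r_j=w_{j+1}/(2w_{j+2})$, and the third component of $Y_j$ is

$$
(Y_j)_3=\frac{w_{j+1}l_j}{2}\left(a_{j+2}-\frac{1-r_j}{r_jb_{j+1}}\right).
$$

**Proof:**

i) The case $j=i+2$ follows from (4.6). Six consecutive steps sum to zero. Hence the expression equals $w_jl_j$ for $j=i+5$, and $w_jl_j+(w_j/2+w_{j+1})l_{j+1}$ for $j=i+4$. For $j=i+3$ it equals

$$
\tfrac12\left[l_i(w_{i+1}-w_{i+2})+l_{i+1}w_{i+2}\right].
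$$

The first term is negative only for $i\equiv1,4\pmod 6$. The bracket is then $7l_2-5l_1>0$ or $8l_5-7l_4>0$.

ii) Write $u_{j+2}-v_{j+1}=(d,0)$. Testing against $s_{j+1}$ and $s_{j+2}$ gives $d'e_{j+1}=0$ and $d'e_{j+2}=-w_{j+2}$. Hence $d'e_j=w_{j+2}$, and the denominator of $r_j$ is $w_{j+2}l_j$. Both formulas follow from (4.2) and (4.6). ∎

We shall need $(Y_j)_3=w_j\chi_j$. Together with (4.3), this gives the backward recursion

$$
a_{j+2}=\frac{(1-r_j)(1+\xi_j)}{r_jb_{j+1}},\qquad
b_j=r_jb_{j+1}\frac{1+r_j\xi_j}{1+\xi_j},\qquad
\xi_j=\frac{2w_j\chi_jb_{j+1}}{l_j(2w_{j+2}-w_{j+1})}.\tag{4.7}
$$

Start from $b_6=\beta>0$ and take $j=5,4,\dots,0$. Call $\beta$ *regular* if $a_7,\dots,a_2$ all come out positive. By (4.3), the $b_j$ are then positive too.

**Lemma 6**

For small $\eta$, there is an interval $[\beta_-,\beta_+]$ of regular values such that $b_0>b_6$ at $\beta_-$ and $b_0<b_6$ at $\beta_+$.

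**Proof:**

The coefficients in (4.7) are as follows.

| $j$ | 5 | 4 | 3 | 2 | 1 | 0 |
|---|---|---|---|---|---|---|
| $r_j$ | $4/3$ | $1/16$ | $2$ | $7/8$ | $1/7$ | $3/4$ |
| $\lim_{\eta\to0}\xi_j/b_{j+1}$ | $-1/13$ | $8/15$ | $-\infty$ | $-4/13$ | $-1/2$ | $0$ |

Take $\beta_+=39/2$. As $\eta\to0$, we obtain successively

$$
\xi_5\to-\tfrac32,\quad b_5\to52,\quad \xi_4\to\tfrac{416}{15},\quad b_4\to\tfrac{533}{1724},\quad
\xi_3\to-\infty,\quad b_3\to\tfrac{533}{431}<\tfrac54.
$$

In these three steps $(1-r_j)(1+\xi_j)>0$. For the others, note that $r_j<1$ and $\xi_j>-1/(1+r_j)$ imply $a_{j+2}>0$ and $0<b_j<b_{j+1}$. This applies in turn to $j=2,1,0$, since for small $\eta$

$$
\xi_2>-\tfrac5{13}>-\tfrac8{15},\qquad \xi_1>-\tfrac58>-\tfrac78,\qquad \xi_0>-\tfrac47.
$$

Thus $\beta_+$ is regular and $b_0<5/4<\beta_+$.

Fix such an $\eta$. The regular values form an open set, and they exceed $\ell$ because $\xi_5=-\beta/\ell$ must be less than $-1$. Let $(\beta_*,\beta_+]$ be the maximal interval of regular values ending at $\beta_+$. By (4.3),

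$$
b_j\ge r_j^2b_{j+1},\qquad a_{j+2}\ge(1-r_j)^2/b_j.
$$

Suppose that $b_0$ stayed bounded along a sequence $\beta\downarrow\beta_*$. Then all $b_j$ would stay in a compact subset of $(0,\infty)$, and all $a_{j+2}$ would stay away from zero. This would make $\beta_*$ regular, a contradiction. Hence $b_0\to\infty$, and any $\beta_-$ slightly above $\beta_*$ will do. ∎

From now on $\eta$ is fixed. We perturb the closed hexagon into a run that shrinks towards the origin.

**Lemma 7**

There are constants $K$ and $\kappa_0$ with the following property. Whenever $L/\mu=\kappa\ge\kappa_0$, there is an admissible run in $\mathbb R^3$ such that $(x_j,g_j,F_j)\to0$,

$$
4\mu I\prec B_0\prec\tfrac14LI,\qquad\text{and}\qquad F_j\ge(1-K\kappa^{-2})^jF_0>0.
$$

**Proof:**

i) *The equations.* Let $\varepsilon>0$ be small, and put

$$
T(p,\zeta)=(p-\varepsilon\zeta h,\ \varepsilon\zeta),\qquad M=T'T.
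$$

We work in auxiliary coordinates and apply $T$ in part iii). Keep the $p_j$ as in (4.5), keep $q_0=0$ and $\zeta_0=0$, and fix $c_j=w_j/l_j$ for $j=1,3,5$. Treat $b_6=\beta\in[\beta_-,\beta_+]$ as a parameter. The 36 scalar unknowns form three groups:

$$
(q_1,\dots,q_5,\ \zeta_1,\dots,\zeta_5,\ c_0,c_2,c_4),\qquad
(a_2,\dots,a_7,\ b_0,\dots,b_5),\qquad (f_0,\dots,f_5).
$$

For $0\le j\le5$, define

$$
x_j=(p_j,\ \varepsilon^{-3}+\zeta_j),\qquad
F_j=\tfrac12\varepsilon^{-3}-\varepsilon\sum_{i<j}f_i,\qquad g_j=(q_j,\psi_j),
$$

where $\psi_j$ is determined by

$$
g_j'x_j=2F_j.\tag{4.8}
$$

Extend these sequences by

$$
(x_{j+6},g_{j+6},F_{j+6})=(\lambda x_j,\lambda g_j,\lambda^2F_j),\qquad
\lambda=\Big(1-2\varepsilon^4\sum_{i=0}^5f_i\Big)^{1/2}.\tag{4.9}
$$

Then $F_j-F_{j+1}=\varepsilon f_j$ for $0\le j\le5$. Both $s_j=x_{j+1}-x_j$ and $(\psi_j-1)/\varepsilon^3$ extend smoothly to $\varepsilon=0$. Put $u_j=g_j/\psi_j$ and define $r_j,Y_j$ by (4.2). For $0\le j\le5$ we impose (4.3) and

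$$
g_{j+1}'s_j=0,\qquad g_{j+1}-g_j-c_jMs_j=\varepsilon Y_j,\qquad 2f_j=Y_j's_j.\tag{4.10}
$$

These are 36 equations. Divide the third component of each vector equation by $\varepsilon$. The system remains smooth at $\varepsilon=0$, where that component reads $(Y_j)_3=c_jl_j\chi_j$. For $\varepsilon=0$ it is therefore solved by (4.5), (4.7), $c_j=w_j/l_j$ and $f_j=Y_j's_j/2$.

ii) *Solvability.* At this solution the Jacobian is block triangular with respect to the three groups of unknowns. The first block comes from the 18 linear equations

$$
q_{j+1}-q_j=c_jl_je_j,\qquad \zeta_{j+1}-\zeta_j=-l_je_j'q_{j+1},
$$

with $q_6=0$ and $\zeta_6=0$. In the homogeneous system $c_1=c_3=c_5=0$, and the first equations force $c_0l_0=c_2l_2=c_4l_4=:d$. Then $q_1=q_2=de_0$, $q_3=q_4=de_1$ and $q_5=0$. Summing the second equations gives

$$
d\left(l_0+\tfrac12l_1+\tfrac12l_2-\tfrac12l_3\right)=0.
$$

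Hence $d=0$, and the block is nonsingular.

The second block comes from the third components and from (4.3). It is triangular in the order $a_7,b_5,a_6,b_4,\dots,a_2,b_0$. Up to sign, its diagonal entries are $u_{j+2}'s_j\ne0$ and $1$. The third block is $2I$.

By the implicit function theorem and compactness, the solution continues to all small $\varepsilon$, continuously in $(\beta,\varepsilon)$. By Lemma 6 and the intermediate value theorem, for each small $\varepsilon$ we can choose $\beta$ so that $b_0=b_6$. Extend $a_j,b_j,c_j$ periodically. The $a_j$ and $b_j$ stay between positive constants independent of $\varepsilon$. So do the $f_j$, since $2f_j\ge a_{j+2}(u_{j+2}'s_j)^2$.

iii) *The run.* By (4.9), the quantities $u_j,v_j,r_j$ are periodic and $Y_{j+6}=\lambda Y_j$. Lemma 4 applies for all $j$. The matrices $B_j=\varepsilon C_j$ thus generate the directions $s_j$ and satisfy (2.2) with

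$$
\tilde y_j=\varepsilon Y_j=y_j-c_jMs_j,\qquad \tilde y_j's_j=2(F_j-F_{j+1}).
$$

Now replace $x_j,g_j,B_j$ by $Tx_j$, $(T')^{-1}g_j$, $(T')^{-1}B_jT^{-1}$. This preserves (2.2), the directions and the line search condition. In the new coordinates $\tilde y_j=y_j-c_js_j$, and still $\tilde y_j's_j=2\Delta_j$. These two properties characterize Rule I(0). We have obtained a run.

iv) *Admissibility.* The constants $k_1,k_2,k_3>0$ below are independent of $\varepsilon$. Let $0\le i\le5$ and $i\le j\le i+5$. Since $(T')^{-1}(q,\psi)=(q,\ h'q+\psi/\varepsilon)$, we have

$$
\|x_i\|=O(\varepsilon^{-2}),\quad \|g_i\|=O(\varepsilon^{-1}),\quad
\|x_i-x_j\|+\|g_i-g_j\|=O(1),\quad F_i-F_j=O(\varepsilon).
$$

Furthermore $D_{i,i+1}=\varepsilon f_i$. For $j\ge i+2$, the number $D_{ij}$ tends to the positive expression in Lemma 5 i). Hence $D_{ij}\ge k_1\varepsilon$ if $j\ne i$.

By (4.9), up to a common scaling, every ordered pair of triples of the run has the form $(\theta x_i,\theta g_i,\theta^2F_i)$, $(x_j,g_j,F_j)$ with such indices and some $\theta>0$. By (4.8), the left side of (4.1) for this pair is

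$$
(\theta-1)^2F_i+(\theta-1)(F_i-F_j)+\theta D_{ij}.\tag{4.11}
$$

The middle term is at most $\frac12(\theta-1)^2F_i+O(\varepsilon^5)$ in absolute value. Treating $\theta\ge\frac12$ and $\theta<\frac12$ separately, we find for $j\ne i$ that (4.11) is at least

$$
k_2\left[(\theta-1)^2\varepsilon^{-3}+\varepsilon\right].
$$

On the other hand,

$$
\|\theta x_i-x_j\|^2+\|\theta g_i-g_j\|^2=O\left((\theta-1)^2\varepsilon^{-4}+1\right).
$$

For $j=i$ both estimates hold without their last terms. Thus (4.1) holds with $\mu=k_3\varepsilon$ and $L=1/\mu$, for any sufficiently small constant $k_3$.

We have $\|T\|=O(1)$ and $\|T^{-1}\|=O(1/\varepsilon)$, while $C_0$ and $C_0^{-1}$ are bounded. Hence $\|B_0\|$ and $\|B_0^{-1}\|$ are $O(1/\varepsilon)$. The bounds on $B_0$ follow by decreasing $k_3$.

The ratio $\kappa=(k_3\varepsilon)^{-2}$ takes every large value. Finally $F_j\ge\lambda^{2\lceil j/6\rceil}F_0\ge\lambda^{2j}F_0$, and

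$$
0<1-\lambda^2=O(\varepsilon^4)=O(\kappa^{-2}).
$$

Multiplying all $F_j,g_j,B_j$ by a constant gives any prescribed $\mu$ and $L$ with this ratio. ∎

The last lemma shows that no choice of initial matrix avoids this run.

**Lemma 8**

Let $A$ be a positive definite $3\times3$ matrix. Finitely many terms can be put in front of the run of Lemma 7 so that it remains an admissible run and its first matrix is $A$.

**Proof:**

Denote the current first term by $(x_0,g_0,F_0,B_0)$. Choose $\alpha>0$ and $s=R\bar s$, where $R>0$, $\bar s\ne0$ and $g_0'\bar s=0$. Define a *backward step* by

$$
\begin{gathered}
x_{-1}=x_0-s,\qquad g_{-1}=g_0-B_0s,\qquad F_{-1}=F_0+\tfrac12s'B_0s,\\
B_{-1}=B_0+\frac{\alpha g_{-1}g_{-1}'-B_0ss'B_0}{s'B_0s}.
\end{gathered}\tag{4.12}
$$

Then $B_{-1}$ is positive definite, $B_{-1}s=-\alpha g_{-1}$ and $\rho_{-1}=1$. The update returns $B_0$, so the longer sequence is a run.

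Let $R\to\infty$, dividing points and gradients by $R$ and values by $R^2$. The old triples tend uniformly to zero, and the new one tends to the triple of $\frac12x'B_0x$ at $-\bar s$. As $4\mu I\prec B_0\prec\frac14LI$, this quadratic satisfies (4.1) strictly at distinct points. The longer run is thus admissible for large $R$. Also

$$
B_{-1}\to B_0+(\alpha-1)\frac{B_0\bar s\bar s'B_0}{\bar s'B_0\bar s},\tag{4.13}
$$

so the strict matrix bounds persist if $\alpha$ is near $1$.

Given any direction $d$, a backward step with $\alpha=1$ and $\bar s$ orthogonal to both $g_0$ and $B_0d$ changes the matrix arbitrarily little. It allows the next backward step to have a direction arbitrarily close to $d$. If $\bar s$ is an eigenvector of $A^{-1}B_0$, then (4.13) multiplies one eigenvalue of $A^{-1}B_0$ by $\alpha$ and leaves the other two unchanged. After finitely many backward steps we may therefore assume that $A^{-1}B_0$ has simple eigenvalues and has a cyclic vector $\bar s$ with $g_0'\bar s=0$.

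Take one more backward step with this $\bar s$ and $\alpha=1$, and put

$$
G=B_{-1},\qquad Q(x)=F_0+\tfrac12(x-x_0)'G(x-x_0).
$$

Then $Q$ has value $F_{-1}$ and gradient $g_{-1}$ at $x_{-1}$. For large $R$, the vector $A^{-1}g_{-1}=-A^{-1}Gs$ is cyclic for $A^{-1}G$. Its Lanczos basis $d_1,d_2,d_3$, in the inner product given by $A$, makes $A^{-1}G$ tridiagonal with nonzero off-diagonal entries.

On $Q$, the algorithm with initial matrix $A$ is the conjugate gradient method preconditioned by $A$ [7], and its matrices agree with $G$ on all previous steps [9, Theorem 6.4]. If it starts where $A^{-1}\nabla Q$ is a nonzero multiple of $d_3$, the next two values of $A^{-1}\nabla Q$ are nonzero multiples of $d_2$ and $d_1$. Choose the first multiple so that two steps lead to $x_{-1}$.

These two steps span the plane orthogonal to $g_{-1}$. The resulting matrix therefore differs from $G$ by a multiple of $g_{-1}g_{-1}'$. It has the form (4.12) with some $\alpha>0$, so the next update again returns $B_0$.

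After division by $R$, the three new points converge to distinct nonzero points, with the data of $\frac12x'B_0x$. As before, (4.1) holds for large $R$. ∎

We can now prove the main result.

**Theorem 3**

There are absolute constants $K$ and $\kappa_0$ with the following property. Let $n\ge3$ and $L/\mu=\kappa\ge\kappa_0$. For every positive definite $B_0$ there is $\gamma>0$, depending on $B_0,\mu,L$, such that the following statements hold.

i) For some $F$ satisfying Assumption 1 and some $x_0\ne z$, Rule I(0) gives

$$
E_j\ge\gamma(1-K\kappa^{-2})^jE_0\qquad\text{for all }j\ge0.
$$

ii) Let $0\le t<1$ and $N\ge1$. For some infinitely differentiable $F$ satisfying Assumptions 1 and 2 and some $x_0\ne z$, both depending on $t$ and $N$, Rule I($t$) gives

$$
E_j\ge\tfrac12\gamma(1-K\kappa^{-2})^jE_0\qquad\text{for }0\le j\le N.
$$

For a suitable $B_0$ with $\mu I\preceq B_0\preceq LI$, one can take $\gamma=1$.

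**Proof:**

i) For $n=3$, combine Lemmas 7, 8 and 3. Since the triples tend to zero, $z=0$ and $F(z)=0$. If $k$ terms were added in Lemma 8, take $\gamma=E_k/E_0$. For the matrix of Lemma 7 no terms are needed, and $\gamma=1$. For $n>3$, place the example in the span of three orthogonal eigenvectors of $B_0$, and add $\frac\mu2\|x_\perp\|^2$ on the orthogonal complement.

ii) Let $F^\delta$ be the convolution of the function in i) with a nonnegative smooth mollifier of radius $\delta$. Then $R^2F^\delta(x/R)$ satisfies Assumptions 1 and 2. Start the algorithm on it at $Rx_0$. After division by $R$, the iterates are those for $F^\delta$ with weights

$$
\omega_j=\frac{(1-t)R^2\|s_j\|^2}{2t+(1-t)R^2\|s_j\|^2}.
$$

Let $\delta\to0$ and $R\to\infty$. Values and gradients of $F^\delta$ converge locally uniformly. By strong convexity, line minimizers and the minimum value converge too. Induction on $j$ shows that $\omega_j\to1$ and that the first $N$ iterates and matrices converge to those in i). ∎

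**Corollary**

Let $n\ge3$ and $\kappa\ge\kappa_0$, and fix any positive definite $B_0$. For Rule I(0), with the supremum taken over all $F$ satisfying Assumption 1 and all starting points,

$$
1-K\kappa^{-2}\le\sup_{F,\,x_0}\ \limsup_{j\to\infty}E_j^{1/j}\le1-\kappa^{-2}.
$$

For large $\kappa$, classical BFGS and Rule D both have a strictly smaller convergence factor than Rule I(0) on the example of Theorem 3 i).

**Proof:**

Combine Theorems 1 and 3, putting $E_j=0$ after termination. ∎

**Remarks**

1. The safeguards of [10] do not exclude the examples. For BFGS, Condition 2 and the first inequality of Condition 1 there hold automatically. The left side of the remaining inequality is at most $\|B_{j+1}^{-1}\|$. This is bounded over the iterations covered by Theorem 3, and can be made arbitrarily small by multiplying $F$ and $B_0$ by a constant.

2. The lower bound concerns the BFGS member with exact line searches. For large $\kappa$, an Armijo test with a fixed constant would reject the steps of Lemma 7. We have not estimated $K$, and we make no lower-bound claim for $n=2$, for other Broyden parameters, or for Rules I(1) and D.
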